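# Learning Diffusion with Hyperparameters at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many samples are needed to learn the hyperparametric independent cascade model, in which diffusion probabilities are a logistic function of edge features and a $d$-dimensional hyperparameter. Kalimeris, Singer, Subbian and Weinsberg proved that $\tilde O(\Delta^3 d/\epsilon^2)$ samples suffice to come within $\epsilon$ of the best expected log-likelihood, where $\Delta$ is the maximum active in-degree. We show that, over networks of all degrees and at constant confidence, the sample complexity is

$$\Theta\Big(\frac d\epsilon\,\ln\ln\frac1{\lambda\epsilon}\Big),$$

where $[\lambda,1-\lambda]$ is the range of the diffusion probabilities. The upper bound holds for every distribution of the samples and is attained by a mixture of cascade models. The lower bound holds for every learner, even on data generated by the model. On such data we also show that, for fixed $\lambda$, maximum likelihood needs $\Theta(\frac d\epsilon\ln\frac1\epsilon)$ samples, and that no learner returning a single hyperparameter does better.

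## 1. Introduction

The independent cascade (IC) model (Kempe et al., 2003) is a standard description of how behavior spreads in a network, and a long line of work studies how to learn it from data (Netrapalli & Sanghavi, 2012; Narasimhan et al., 2015; He et al., 2016; Kagan et al., 2024). With one parameter per edge, the amount of data required grows with the network. Kalimeris et al. (2018) proposed to tie the edges together through features and a shared hyperparameter $\theta\in[-B,B]^d$. Their main result (Theorem 2 of that paper) is that maximum likelihood $(\epsilon,\delta)$-PAC learns this model from

$$O\Big(\Delta^2\ln^2\frac1\lambda\cdot\frac{d\ln\big(B\rho d/(\lambda^\Delta\epsilon)\big)+\ln(1/\delta)}{\epsilon^2}\Big)\tag{1}$$

samples, where $\rho$ depends only on $\lambda$. The model has since been used for influence maximization (Kalimeris et al., 2019), but we know of no published improvement of (1).

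The bound is cubic in $\Delta$ and quadratic in $1/\epsilon$, and related results suggest that both are too large. In multiple-instance classification, the analogue of $\Delta$ enters only logarithmically (Sabato & Tishby, 2012). Under logarithmic loss, learners that output mixtures achieve fast rates (Foster et al., 2018; Vijaykumar, 2021; Bilodeau et al., 2023; van der Hoeven et al., 2023). These general results pay for resolving the parameter to a precision polynomial in $\epsilon$, so they lead at best to $\frac d\epsilon\ln\frac1\epsilon$. For some parametric classes such a logarithm is necessary (Rakhlin et al., 2017). We show that for cascades it can be replaced by a double logarithm, and by nothing smaller.

**A simple example.** Consider a node with $\Delta$ active in-neighbors. If it stays inactive, its log-likelihood is of order $-\Delta$, which is how $\Delta$ enters (1). However, every hypothesis gives this outcome probability at most $(1-\lambda)^\Delta$. Once this is below $\epsilon$, we can predict inactivity with probability $\epsilon$ and lose at most $2\epsilon$ against every hypothesis, whatever the label. For fixed $\lambda$, then, only neighborhoods of size $O(\ln\frac1\epsilon)$ matter. We will see that neighborhoods of sizes $2,16,128,\dots$ can each depend on a different digit of the hyperparameter, so there are about $\ln\ln\frac1\epsilon$ digits to learn.

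### 1.1. A Degree-Free Approach

We address three questions.

- *Can the dependence on the degree be removed?* Theorem 1 gives the bound $O(\frac d\epsilon\ln\ln\frac1{\lambda\epsilon})$ for every distribution. It needs no assumption beyond those of (1), and competes with the same benchmark.
- *Is the double logarithm necessary?* Theorem 2 gives a lower bound that matches up to an absolute constant, jointly in $d$, $\lambda$ and $\epsilon$.
- *What does maximum likelihood itself achieve?* Theorem 3 shows that on data from the model it is also degree-free, with rate $\frac d\epsilon\ln\frac1\epsilon$ for fixed $\lambda$. No learner that outputs one hyperparameter is faster, so the optimal learner has to leave the model class.

Our results concern samples, and the running time of our learner is exponential in $d$. We do not claim that the dependence on $\delta$ is optimal. If $\Delta$ is restricted to be a constant, our upper and lower bounds differ by the double logarithm.

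## 2. The Hyperparametric Model

We use the model of Kalimeris et al. (2018). The learner knows a finite directed graph $G=(V,E)$, a feature vector $x_e\in\mathbb R^d$ for each edge, and a hypothesis class $\mathcal H\subseteq\mathbb R^d$.

**Hyperparametrization.** Under $\theta$, edge $e$ transmits with probability $\sigma(\langle\theta,x_e\rangle)$, where $\sigma(z)=1/(1+e^{-z})$. We call $\langle\theta,x_e\rangle$ its *logit*. As in the proof of (1), these probabilities lie in $[\lambda,1-\lambda]$ for all $e\in E$ and $\theta\in\mathcal H$. Our upper bounds do not need $\mathcal H$ to be a cube or the features to lie in $[0,1]^d$. Our lower bounds respect both restrictions.

Put $\ell=\ln(1/\lambda)$ and $\|w\|=\max_e|\langle w,x_e\rangle|$. Then $\|\theta\|\le\ell$ on $\mathcal H$. The usual volume argument, modulo the kernel of this seminorm, shows that

$$\mathcal H\text{ contains an $r$-net of size at most }(1+2\ell/r)^d.\tag{2}$$

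**Samples.** A sample $s=((X,v),y)$ consists of a set $X$ of active nodes, a node $v$ with between $1$ and $\Delta$ in-neighbors in $X$, and a label $y\in\{0,1\}$ that records whether $v$ was activated. Samples are i.i.d. from an unknown distribution $\mathcal D$. We write $\mathbb E$ for expectation under $\mathcal D$ and $\mathbb E_n$ for the average over a batch of $n$ samples.

**Log-likelihood of a sample.** A *predictor* $g$ assigns a distribution over labels to each pair $(X,v)$. We write $g(s)$ for the probability it gives to the label of $s$, and $L(g)=\mathbb E\ln g(s)$. Note that $L$ is concave. Let $\phi(z)=\ln(1+e^z)$, and let $N(v)$ be the set of in-neighbors of $v$. The IC predictor $P_\theta$ gives label $0$ probability $e^{-H_\theta}$, where

$$H_\theta=\sum_{u\in X\cap N(v)}\phi(\langle\theta,x_{uv}\rangle).$$

**Learning a diffusion model.** The error of a predictor is

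$$\operatorname{err}(g)=\sup_{\theta\in\mathcal H}L(P_\theta)-L(g),$$

the quantity that (1) controls. A learner is *proper* if it outputs some $P_\theta$ with $\theta\in\mathcal H$. We call $\mathcal D$ *realizable* if, given $(X,v)$, the label follows $P_{\theta^*}$ for some $\theta^*\in\mathcal H$. In that case $\operatorname{err}(g)$ is the expected binary relative entropy $\mathrm{kl}$ between the true and the predicted label probabilities.

Throughout, $\epsilon,\delta\in(0,1/8]$ and $\Lambda=\ln(1/\epsilon)$, and hidden constants are absolute unless we fix a parameter. In upper bounds it suffices to obtain error $O(\epsilon)$ with probability $1-O(\delta)$, since rescaling $\epsilon$ and $\delta$ changes only constants.

## 3. Learning a Hyperparametric Model

In this section we prove Theorem 1, our main upper bound. The learner splits $\mathcal H$ into $(\ell\Lambda)^{O(d)}$ cells, learns a predictor in each cell, and mixes these predictors. This plan is the "aggregation of leaders" of Rakhlin et al. (2017). The saving comes from using very coarse cells, of radius about $1/\Lambda$. On such a cell the smoothed log-likelihood is within $\epsilon$ of a polynomial of degree $O(\Lambda)$, and learning costs only the logarithm of that degree.

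### 3.1. Sample Complexity via Sign Patterns

The lemmas of this section are proved in Appendix B. We first mix every hypothesis with a fair coin, a standard device for logarithmic loss (Foster et al., 2018):

$$g_\theta=\epsilon+(1-2\epsilon)P_\theta .$$

After this step the likelihood is stable even under complex perturbations, at a scale that does not depend on $\Delta$ or $\lambda$. Let $R=1/(80\Lambda)$.

**Lemma 1 (Stability).** *For all $\theta,w\in\mathbb R^d$ and every sample $s$, the function $t\mapsto g_{\theta+tw}(s)$ extends holomorphically to a neighborhood of $\{t\in\mathbb C:|t|\,\|w\|\le R\}$. On this set,*

$$\Big|\frac{g_{\theta+tw}(s)}{g_\theta(s)}-1\Big|\le20\Lambda|t|\,\|w\|\le\frac14 .$$

Fix an $\epsilon R$-net $\mathcal H_0$ of $\mathcal H$ as in (2). For every $\theta\in\mathcal H$, Lemma 1 gives $\theta'\in\mathcal H_0$ such that, on all samples,

$$P_\theta\le\frac{g_\theta}{1-2\epsilon}\le\frac{1+\epsilon/4}{1-2\epsilon}\,g_{\theta'}\le e^{3\epsilon}g_{\theta'}.\tag{3}$$

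Next fix an $R/2$-net of $\mathcal H$, and partition $\mathcal H_0$ into *cells* according to the nearest point of this net, which we call the center of the cell. There are $N\le(1+320\ell\Lambda)^d$ cells.

A union bound over one cell would still cost $d\ln(1/\epsilon)$. We replace it by a bound that does not depend on the number of hypotheses.

**Lemma 2 (Polynomial families).** *Suppose that for every sample $s$, the function $w\mapsto F_w(s)$ is a polynomial on $\mathbb R^p$ of degree at most $k$, where $k\ge2$. Fix a finite set $W\subset\mathbb R^p$ and $\eta>0$. With probability at least $1-\delta$, every $w\in W$ satisfies*

$$\mathbb E_nF_w-\mathbb EF_w\le\eta\,(\mathbb E_nF_w^2+\mathbb EF_w^2)+O\Big(\frac{p\ln k+\ln(1/\delta)}{\eta n}\Big).$$

Inside a cell $\mathcal C$ we use a midpoint variant of the star algorithm (Audibert, 2007; Liang et al., 2015; Mendelson, 2019). Let $\theta_1$ maximize $\mathbb E_n\ln g_\theta$ over $\mathcal C$, and define

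$$a(\theta)=\mathbb E_n\ln\frac{g_{\theta_1}}{g_\theta},\qquad b(\theta)=\mathbb E_n\ln^2\frac{g_{\theta_1}}{g_\theta}.$$

Let $\theta_2$ maximize $b$ among the $\theta\in\mathcal C$ with $a(\theta)\le b(\theta)/9$, a set that contains $\theta_1$. The predictor of the cell is $g_{\mathcal C}=(g_{\theta_1}+g_{\theta_2})/2$.

**Lemma 3 (One cell).** *For each fixed cell $\mathcal C$, with probability at least $1-\delta$,*

$$L(g_{\mathcal C})\ge\max_{\theta\in\mathcal C}L(g_\theta)-O\Big(\epsilon+\frac{d\ln\Lambda+\ln(1/\delta)}n\Big).$$

Likelihood ratios between different cells can be of order $1/\epsilon$. The last lemma combines the cells without paying the logarithm of this ratio.

**Lemma 4 (Combining the cells).** *Given predictors $g_1,\dots,g_N$ with values in $[\epsilon,1-\epsilon]$, one can compute from $3n$ samples a convex combination $\hat g$ of them such that, with probability at least $1-4\delta$,*

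$$L(\hat g)\ge\max_jL(g_j)-O\Big(\frac{\ln N+\min\{\Lambda,\ln(N\Lambda)\}\ln(1/\delta)}n\Big).$$

These lemmas give the main theorem.

**Theorem 1 (Degree-free sample complexity).** *Let $D=d\ln\ln\frac1{\lambda\epsilon}$. There is a learner that, for every distribution $\mathcal D$, uses*

$$m=O\Big(\frac{D+\min\{D,\ln(1/\epsilon)\}\ln(1/\delta)}\epsilon\Big)$$

*samples and outputs a mixture $\hat g$ of a fair coin and models $P_\theta$, $\theta\in\mathcal H$, such that with probability at least $1-\delta$,*

$$\sup_{\theta\in\mathcal H}\mathbb E\ln P_\theta(s)-\mathbb E\ln\hat g(s)\le\epsilon .$$

*Proof.* Take $m=4n$ samples. Compute $g_{\mathcal C}$ for every cell from the first $n$, and apply Lemma 4 to these predictors with the remaining $3n$.

By (3), some $\theta'\in\mathcal H_0$, which does not depend on the data, has $\operatorname{err}(g_{\theta'})\le3\epsilon$. Apply Lemma 3 to the cell $\mathcal C$ that contains it. Since $D=d\ln(\ell+\Lambda)\ge d\ln\Lambda$, with probability at least $1-\delta$,

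$$\operatorname{err}(g_{\mathcal C})\le O\Big(\epsilon+\frac{D+\ln(1/\delta)}n\Big).$$

We also have $\ln(N\Lambda)=O(D)$. Conditioning on the first batch and using Lemma 4, with probability at least $1-5\delta$,

$$\operatorname{err}(\hat g)\le O\Big(\epsilon+\frac{D+\min\{D,\Lambda\}\ln(1/\delta)}n\Big).$$

This is $O(\epsilon)$ for the stated sample size. □

Compared with (1), the factor $\Delta^3$ disappears, the power of $1/\epsilon$ is halved, and the dependence on $1/\lambda$ becomes doubly logarithmic. If we only know that $\mathcal H=[-B,B]^d$ and $x_e\in[0,1]^d$, we may take $\lambda=\sigma(-Bd)$, which gives $D=O(d\ln(Bd+\ln\frac1\epsilon))$.

## 4. A Matching Lower Bound

In this section $d\ge10$, $\lambda\le1/4$ and $\epsilon\le e^{-16}/4$. We take $\mathcal H=[-B,B]^d$ with $B=\ln\frac{1-\lambda}\lambda>1$, and nonnegative features with $\|x_e\|_1\le1$. All diffusion probabilities then lie in $[\lambda,1-\lambda]$.

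**Stars.** The graph is a disjoint union of stars whose edges point to the center. Seeding the leaves of one star produces a cascade with exactly one sample, so our distributions come from actual cascades. We use only the first $\lfloor d/2\rfloor$ coordinates. Each edge feature is therefore the concatenation of a leaf feature and a zero center feature.

**Blocks.** A *block* consists of five coordinates of $\theta^*$, set to

$$B(\cos\omega,-\cos\omega,\sin\omega,-\sin\omega,-1).$$

A feature supported on the block can realize any logit $c_1\cos\omega+c_2\sin\omega-c_0$ with $c_0\ge0$ and $c_0+|c_1|+|c_2|\le B$.

We store $J$ bits in the angle $\alpha=\frac\pi2\sum_{j=0}^{J-1}a_j8^{-j}$, and take $\omega=\alpha$ or $\omega=2\alpha$. Storing many bits in one parameter is familiar from VC-dimension lower bounds (Bartlett et al., 1998). For $k=8^j$,

$$k\alpha\equiv\frac\pi2a_j+r\pmod\pi,\qquad 0\le r\le\frac\pi{14}.\tag{4}$$

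Let $\nu_a$ be the probability that the center of a star stays inactive. The star *reads bit $j$ with strength $\kappa$* if there is a threshold $t\in(0,1)$ such that $\nu_a$ lies on one side of $t$ whenever $a_j=0$, lies on the other side whenever $a_j=1$, and always satisfies

$$\kappa\le\mathrm{kl}(\nu_a,t)\le45\kappa .$$

The next lemma, proved in Appendix C, obtains such stars by placing the coefficient vectors $(c_1,c_2)$ on a regular polygon.

**Lemma 5 (Reading a digit).** *Let $k=8^j$.*

1. *For $\omega=\alpha$, some star with $2k$ leaves reads bit $j$ with strength at least $e^{-16k}$.*
2. *For $\omega=2\alpha$, if $5k^2\le B$, some star with $k$ leaves reads bit $j$ with strength $1/32$.*

We also need a standard form of Fano's inequality, proved in the same appendix.

**Lemma 6.** *Let $\mathcal D_a$, $a\in\{0,1\}^M$, and $\mathcal Q$ be distributions with $\mathrm{KL}(\mathcal D_a\|\mathcal Q)\le I$ for all $a$. Suppose that, for every $a$, a possibly randomized rule given $m$ samples from $\mathcal D_a$ recovers $a$ with at most $M/4$ wrong bits, with probability at least $3/4$. Then $m\ge M/(80I)$.*

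**Theorem 2 (Lower bound).** *Let $d\ge10$, $\lambda\le1/4$, $\epsilon\le e^{-16}/4$ and $\Delta\ge2$. There is a network with in-degrees at most $\Delta$ on which every learner that achieves error at most $\epsilon$ with probability at least $3/4$, for all realizable distributions, needs*

$$m=\Omega\Big(\frac d\epsilon\,\ln\min\Big\{\Delta,\ \ln\frac1{\lambda\epsilon}\Big\}\Big)$$

*samples.*

*Proof.* Let $J$ be the largest integer such that $k=8^{J-1}$ satisfies $2k\le\Delta$ together with at least one of the conditions $e^{-16k}\ge4\epsilon$ and $5k^2\le B$. Our assumptions give $J\ge1$. By maximality, either $\Delta<2\cdot8^J$, or

$$\ln\frac1{\lambda\epsilon}\le B+\ln\frac1{4\epsilon}+\ln\frac{16}3\le23\cdot64^J .$$

Hence $J=\Omega(\ln\min\{\Delta,\ln\frac1{\lambda\epsilon}\})$.

Use $\lfloor d/10\rfloor$ blocks, which store $M=J\lfloor d/10\rfloor$ bits in total. One of the two parts of Lemma 5 applies to all $j<J$. It provides for each of the $M$ bits a star that reads it with some strength $\kappa_i\ge4\epsilon$. Seed star $i$ with probability $4\epsilon/(M\kappa_i)\le1/M$. With the remaining probability, seed an extra star whose single edge has feature zero. This defines a realizable $\mathcal D_a$ for every $a\in\{0,1\}^M$.

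Let $\mathcal Q$ be obtained by replacing the inactivity probability of each reading star with its threshold. Then

$$\mathrm{KL}(\mathcal D_a\|\mathcal Q)\le\sum_i\frac{4\epsilon}{M\kappa_i}\cdot45\kappa_i=180\epsilon .$$

Given the learner's predictor, guess each bit from the side of the threshold on which the prediction for its star lies. If bit $i$ is guessed wrongly, the threshold lies between the true and the predicted probabilities. Their relative entropy is then at least $\kappa_i$, so the star contributes at least $4\epsilon/M$ to the error. Error at most $\epsilon$ therefore implies at most $M/4$ wrong bits, and Lemma 6 gives $m\ge M/(14400\epsilon)$. □

Theorems 1 and 2 match at constant confidence as soon as $\Delta\ge(\ln\frac1{\lambda\epsilon})^c$ for any fixed $c>0$.

## 5. Maximum Likelihood

We now return to the estimator analyzed by Kalimeris et al. (2018). The proof of the following theorem is in Appendix D.

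**Theorem 3 (Proper learning).** *Let $\bar\Delta=\min\{\Delta,\frac1\lambda\ln\frac1{\lambda\epsilon}\}$.*

1. *For every realizable $\mathcal D$, any maximum likelihood estimate $\hat\theta\in\mathcal H$ has $\operatorname{err}(P_{\hat\theta})\le\epsilon$ with probability at least $1-\delta$, given*
$$m=O\Big(\frac{d\ln(\ell/\epsilon)+\ell\bar\Delta\,(d+\ln(1/\delta))}\epsilon\Big)\ \text{samples}.$$
2. *For $d,\lambda,\epsilon$ as in Theorem 2, there is a network with in-degrees $O(\ln\frac1\epsilon)$ on which every proper learner needs $\Omega(\frac d\epsilon\ln\frac1\epsilon)$ samples to achieve error at most $\epsilon$ with probability at least $3/4$ for all realizable distributions.*

For fixed $\lambda$ and $\delta$, the first bound is $O(\frac d\epsilon\ln\frac1\epsilon)$ at every degree, and the second bound matches it. Passing from one hyperparameter to a mixture thus replaces $\ln\frac1\epsilon$ by exactly $\ln\ln\frac1\epsilon$, up to constants.

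## References

Audibert, J.-Y. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Bilodeau, B., Foster, D., and Roy, D. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 2023.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

Dudley, R. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

Foster, D., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: The importance of being improper. *COLT*, 2018.

He, X., Xu, K., Kempe, D., and Liu, Y. Learning influence functions from incomplete observations. *NIPS*, 2016.

Kagan, A., Levina, E., and Zhu, J. Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100, 2024.

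Kalimeris, D., Singer, Y., Subbian, K., and Weinsberg, U. Learning diffusion using hyperparameters. *ICML*, 2018.

Kalimeris, D., Kaplun, G., and Singer, Y. Robust influence maximization for hyperparametric models. *ICML*, 2019.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. *KDD*, 2003.

Lecué, G. and Mendelson, S. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 2009.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Mendelson, S. An unrestricted learning procedure. *Journal of the ACM*, 2019.

Narasimhan, H., Parkes, D., and Singer, Y. Learnability of influence in networks. *NIPS*, 2015.

Netrapalli, P. and Sanghavi, S. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

Orseau, L., Lattimore, T., and Legg, S. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

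Rakhlin, A., Sridharan, K., and Tsybakov, A. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

Sabato, S. and Tishby, N. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vijaykumar, S. Localization, convexity, and star aggregation. *NeurIPS*, 2021.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

Zhang, Y. and Kileel, J. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.

## A. Definitions and Cited Results

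**Warren's theorem** (Warren, 1968). If $q\ge p$, then $q$ real polynomials of degree at most $k$ in $p$ variables realize at most $(4ekq/p)^p$ sign vectors in $\{-1,1\}^q$.

**Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Let $T\ni0$ be a finite subset of the Euclidean unit ball of $\mathbb R^n$, with covering numbers $\mathcal N(T,r)$. Let $\xi$ be uniform on $\{-1,1\}^n$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\max_{x\in T}\langle\xi,x\rangle\le O\Big(\int_0^1\sqrt{\ln\mathcal N(T,r)}\,dr+u\Big).$$

**The midpoint function.** Define

$$\psi(z)=\ln\frac{1+e^z}2=\frac z2+\ln\cosh\frac z2 ,$$

so that $\psi(\ln(g/q))=\ln\frac{q+g}{2q}$ and $|\psi(z)|\le|z|$. We have $\ln\cosh(z/2)\ge\min\{z^2,|z|\}/9$. For $|z|\le1$ this follows from $\ln\cosh u\ge u^2/2-u^4/12$, and for $|z|>1$ it then follows by convexity. Hence, for $b\ge1$,

$$\psi(z)\ge\frac z2+\frac{z^2}{9b}\qquad\text{whenever }|z|\le b.\tag{5}$$

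## B. Omitted Proofs, Section 3.1

**Proof of Lemma 1.** For real $z$ and complex $|\zeta|<1/4$, the formula

$$\phi(z+\zeta)=\phi(z)+\ln\big(1+\sigma(z)(e^\zeta-1)\big)$$

extends $\phi$ holomorphically. We have $|e^\zeta-1|\le2|\zeta|\le1/2$, and $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$. Also $\sigma\le-\ln(1-\sigma)=\phi$. Therefore

$$|\phi(z+\zeta)-\phi(z)|\le4|\zeta|\,\phi(z).$$

This relative bound survives summation over any number of edges. With $r=|t|\,\|w\|\le R$, $H=H_\theta$ and $H'=H_{\theta+tw}$, we get $|H'-H|\le4rH$, and so

$$|g_{\theta+tw}(s)-g_\theta(s)|\le|e^{-H'}-e^{-H}|\le4rHe^{-(1-4r)H}=:\gamma .$$

Note that $4r\le1/2$ and $g_\theta\ge\max\{\epsilon,P_\theta/2\}$. There are three cases.

- If $y=1$, then $He^{-H/2}\le1-e^{-H}$ gives $\gamma\le8r\,g_\theta(s)$.
- If $y=0$ and $H\le2\Lambda$, then $4rH\le0.1$, so $\gamma\le8r\Lambda e^{0.1}e^{-H}\le18r\Lambda\,g_\theta(s)$.
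- If $y=0$ and $H>2\Lambda$, then $\gamma\le8r\Lambda\epsilon\le8r\Lambda\,g_\theta(s)$, because $He^{-H/2}$ decreases for $H\ge2$. □

**Proof of Lemma 2.** We combine offset symmetrization (Liang et al., 2015) with the random separation argument of Dudley (1978). Zhang & Kileel (2023) also bound covering numbers of normalized polynomial images. Their bound includes the logarithm of the ambient dimension, here $\ln n$, which we must avoid.

Let

$$Y=n\max_{w\in W}\big[\mathbb E_nF_w-\mathbb EF_w-\eta(\mathbb E_nF_w^2+\mathbb EF_w^2)\big].$$

Draw an independent batch $s_1',\dots,s_n'$, and define the polynomial map $\Phi(w)=(F_w(s_i)-F_w(s_i'))_{i\le n}$. Then $\Phi_i(w)^2\le2F_w(s_i)^2+2F_w(s_i')^2$. Exchanging $s_i$ and $s_i'$ changes the sign of $\Phi_i$. By Jensen's inequality, for uniform signs $\xi$ and any $c>0$,

$$\mathbb Ee^{c\eta Y}\le\mathbb E\exp\Big(c\eta\max_{w\in W}\Big[\langle\xi,\Phi(w)\rangle-\frac\eta2\|\Phi(w)\|_2^2\Big]\Big)\le\mathbb Ee^{cZ^2/2}.$$

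Here $Z=\max_{x\in T\cup\{0\}}\langle\xi,x\rangle$, and $T$ is the set of unit vectors $\Phi(w)/\|\Phi(w)\|_2$ with $w\in W$ and $\Phi(w)\ne0$.

Condition on both batches. Consider $K$ points of $T$ with pairwise distances at least $r$, where $r\le1$. We claim that

$$K\le(32ek/r)^{2p}.$$

We may assume $\ln K>p$. A hyperplane through the origin with a Gaussian normal strictly separates a given pair with probability at least $r/\pi$. Hence $q=\lceil(2\pi/r)\ln K\rceil$ independent hyperplanes separate all pairs with probability at least $1/2$, and almost surely contain none of the points.

Fix such hyperplanes. The inner products of their normals with $\Phi(w)$ are $q$ polynomials of degree at most $k$ that realize at least $K$ sign vectors. Since $p\le q\le(8/r)\ln K$, Warren's theorem gives $e^x\le32ekx/r$ for $x=(\ln K)/p$. The claim follows from $x\le e^{x/2}$.

Dudley's inequality now gives $Z\le O(\sqrt{p\ln k}+u)$ with probability at least $1-2e^{-u^2}$. For a small absolute constant $c$, this implies $\mathbb Ee^{cZ^2/2}\le e^{O(p\ln k)}$. Markov's inequality applied to $e^{c\eta Y}$ completes the proof. □

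**Proof of Lemma 3.** Let $\theta_0$ be the center of $\mathcal C$, let $\theta_*$ maximize $L(g_\theta)$ over $\mathcal C$, and put $h=\ln(g_{\mathcal C}/g_{\theta_*})$. By Lemma 1, likelihood ratios within the cell lie in $[3/5,5/3]$, so their logarithms are at most $1$ in absolute value.

*The empirical inequality.* By (5) and the choice of $\theta_2$,

$$\mathbb E_n\ln\frac{g_{\mathcal C}}{g_{\theta_1}}\ge-\frac{a(\theta_2)}2+\frac{b(\theta_2)}9\ge\frac{b(\theta_2)}{18}.$$

Thus $\mathbb E_nh\ge a(\theta_*)+b(\theta_2)/18$. We always have $a(\theta_*)\ge0$. If $b(\theta_*)>b(\theta_2)$, then $\theta_*$ violates the constraint defining $\theta_2$, so $a(\theta_*)>b(\theta_*)/9$. In both cases,

$$\mathbb E_nh\ge\max\{b(\theta_*),b(\theta_2)\}/18 .$$

Since $|h|\le|\ln(g_{\theta_2}/g_{\theta_1})|+|\ln(g_{\theta_1}/g_{\theta_*})|$, the average $\mathbb E_nh^2$ is at most four times this maximum. Hence

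$$\mathbb E_nh\ge\mathbb E_nh^2/72 .\tag{6}$$

*Polynomial approximation.* For $w=(w_1,w_2)\in\mathbb R^{2d}$, define

$$h_w=\ln\frac{g_{\theta_0+w_1}+g_{\theta_0+w_2}}{2g_{\theta_*}},\qquad G_w=h_w-\frac{h_w^2}{144}.$$

Let $F_w(s)$ be the Taylor polynomial of $w\mapsto G_w(s)$ at $0$, of degree $k=\lceil\log_2(1/\epsilon)\rceil$. Let $W=(\mathcal C-\theta_0)\times(\mathcal C-\theta_0)$.

For $w\in W$, Lemma 1 shows that $t\mapsto h_{tw}(s)$ is holomorphic near the disk $|t|\le2$, with modulus at most $2\ln(4/3)<0.6$ on the disk. So $|G_{tw}(s)|\le1$ there. By Cauchy's estimate, the Taylor term of degree $j$ has modulus at most $2^{-j}$. Therefore

$$|F_w-G_w|\le\epsilon,\qquad F_w^2\le2h_w^2+3\epsilon .$$

Apply Lemma 2 with $p=2d$ and $\eta=1/288$. The terms $\mathbb Eh_w^2/144$ on the two sides cancel. With probability at least $1-\delta$, all $w\in W$ thus satisfy

$$\mathbb Eh_w\ge\mathbb E_nh_w-\frac{\mathbb E_nh_w^2}{72}-O\Big(\epsilon+\frac{d\ln\Lambda+\ln(1/\delta)}n\Big).$$

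The function $h$ is one of the $h_w$, so (6) gives the lemma. □

**Proof of Lemma 4.** The basic rule below is Soft-Bayes (Orseau et al., 2017), and its guarantee (9) is, up to constants, due to van der Hoeven et al. (2023). We add a preselection step, in the spirit of Lecué & Mendelson (2009), to reduce the likelihood ratios. Compton et al. (2026) study aggregation without ratio bounds in the well-specified case.

*Two deviation bounds.* Let $b\ge1$, and let $F_1,\dots,F_n$ be adapted with $|F_t|\le b$. Write $\mathbb E^{(t)}$ for expectation given the past before step $t$. From $e^x\le1+x+x^2$ for $|x|\le1$, applied to $F_t/(9b)$, and Markov's inequality, we get with probability at least $1-\delta$

$$\sum_tF_t\le\sum_t\mathbb E^{(t)}\Big[F_t+\frac{F_t^2}{9b}\Big]+9b\ln\frac1\delta .$$

For adapted $z_t$ with $|z_t|\le b$, take $F_t=-\psi(z_t)$ or $F_t=z_t/2$ and use (5). Each of the following then holds with probability at least $1-\delta$:

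$$\tfrac12\sum_t\mathbb E^{(t)}z_t\le\sum_t\psi(z_t)+9b\ln(1/\delta),\tag{7}$$

$$\tfrac12\sum_tz_t\le\sum_t\mathbb E^{(t)}\psi(z_t)+9b\ln(1/\delta).\tag{8}$$

*The basic rule.* Consider $K$ predictors $f_j$ whose pairwise ratios are at most $e^b$. Start from weights $w_{1,j}=1/K$, and set

$$q_t=\sum_jw_{t,j}f_j,\qquad w_{t+1,j}=w_{t,j}\,\frac{q_t(s_t)+f_j(s_t)}{2q_t(s_t)}.$$

The weights always sum to one. Let $j$ maximize $L(f_j)$, and put $z_t=\ln(f_j(s_t)/q_t(s_t))$. Then $w_{n+1,j}\le1$ says that $\sum_t\psi(z_t)\le\ln K$. By (7) and concavity, with probability at least $1-\delta$,

$$L\Big(\frac1n\sum_tq_t\Big)\ge\max_jL(f_j)-\frac{2\ln K+18b\ln(1/\delta)}n .\tag{9}$$

*First batch.* Let $g_*$ be the best of the $g_j$, and put $L^*=L(g_*)$ and $\tau=18\Lambda\ln(N/\delta)/n$. The basic rule with $b=\Lambda$ returns a mixture $q$ with $L(q)\ge L^*-\tau$.

*Second batch.* Let $\mathcal K$ consist of $q$ and all $g_j$ with $\mathbb E_n\psi(\ln(g_j/q))\ge-\tau$. If $L^*\ge L(q)$, then $g_*\in\mathcal K$ by (7). So in either case some member of $\mathcal K$ has log-likelihood at least $L^*$.

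Apply (8) to $z=\psi(\ln(g_j/q))$ for each $j$, with failure probability $\delta/N$. Since $\psi(z)=\ln\frac{3q+g_j}{4q}$, we get

$$L\big((3q+g)/4\big)\ge L(q)-\tau\qquad\text{for all }g\in\mathcal K .$$

Let $\bar g$ be the average of the predictors $(3q+g)/4$ over $g\in\mathcal K$. Then $L(\bar g)\ge L^*-2\tau$, and $g\le4(N+1)\bar g$ for all $g\in\mathcal K$.

*Third batch.* Replace each $g\in\mathcal K$ by $(1-1/\Lambda)g+\bar g/\Lambda$. By concavity, the best new predictor has log-likelihood at least

$$L^*-2\tau/\Lambda=L^*-36\ln(N/\delta)/n .$$

All new predictors lie between $\bar g/\Lambda$ and $4(N+1)\bar g$, and take values in $[\epsilon,1-\epsilon]$. Apply (9) to them with $b=\min\{\Lambda,\ln(4(N+1)\Lambda)\}$. This gives the claimed bound, and the failure probabilities add up to at most $4\delta$. □

## C. Omitted Proofs, Section 4

**Proof of Lemma 5, part 1.** Give the $2k$ edges the logits $\pm\frac12\sin(\alpha+\pi i/k)$, for $i=0,\dots,k-1$. The product formula for $\cosh$ gives

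$$\phi(z)+\phi(-z)=2\ln\Big(2\cosh\frac z2\Big)=2\ln2+2\sum_{l=1,3,5,\dots}\ln\Big(1+\frac{z^2}{\pi^2l^2}\Big).$$

Let $c_l=(2\pi l)^{-2}$, and define $q_l\in(0,1)$ by $4q_l/(1-q_l)^2=c_l$. We use the identities

$$|1-qe^{2\mathrm i\beta}|^2=(1-q)^2+4q\sin^2\beta,\qquad\prod_{\zeta^k=1}(1-x\zeta)=1-x^k .$$

Together they give

$$\prod_{i=0}^{k-1}\Big(1+c_l\sin^2\Big(\alpha+\frac{\pi i}k\Big)\Big)=\frac{(1-q_l^k)^2+4q_l^k\sin^2k\alpha}{(1-q_l)^{2k}}.$$

Write $H(\alpha)$ for the value of $H_{\theta^*}$ on this star. It follows that

$$H(\alpha)=H(0)+2\sum_l\ln(1+b_l\sin^2k\alpha),\qquad b_l=\frac{4q_l^k}{(1-q_l^k)^2}\le c_l .$$

Put $A=2\sum_lb_l$. Then $A\le2\sum_lc_l=1/16$, and $A\ge200^{-k}$ because $q_1\ge1/200$.

By (4), $\sin^2k\alpha$ is at most $0.05$ if $a_j=0$, and at least $0.95$ if $a_j=1$. Since $0.9x\le\ln(1+x)\le x$ on $[0,c_1]$, the difference $H(\alpha)-H(0)$ lies in $[0,0.1A]$ or $[0.8A,A]$, respectively. Let $\bar\nu=e^{-H(0)}$, which lies in $[e^{-2k},1/4]$. Then

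$$\nu_a/\bar\nu\in[1-0.1A,\,1]\ \text{ if }a_j=0,\qquad\nu_a/\bar\nu\in[1-A,\,1-0.7A]\ \text{ if }a_j=1 .$$

The threshold $t=\bar\nu(1-0.4A)$ separates the two cases, and $0.3\bar\nu A\le|\nu_a-t|\le0.6\bar\nu A$. The standard bounds

$$\frac{(\nu-t)^2}{2\max\{\nu,t\}}\le\mathrm{kl}(\nu,t)\le\frac{(\nu-t)^2}{t(1-t)}$$

give $0.045\,\bar\nu A^2\le\mathrm{kl}(\nu_a,t)\le0.5\,\bar\nu A^2$. The star therefore reads bit $j$ with strength

$$\kappa=\bar\nu A^2/25\ge e^{-2k}200^{-2k}/25\ge e^{-16k}.\qquad\square$$

**Proof of Lemma 5, part 2.** For $i=0,\dots,k-1$, use the logit

$$-4k^2\sin^2(\alpha+\pi i/k)=2k^2\cos(2\alpha+2\pi i/k)-2k^2 .$$

It is realizable because $2k^2(1+\sqrt2)\le5k^2\le B$. By (4), the angles $\alpha+\pi i/k$ are, modulo $\pi$, exactly the numbers $\beta_l=(\frac\pi2a_j+r+\pi l)/k$, $l\in\mathbb Z$, that lie in $[-\pi/2,\pi/2)$.

If $a_j=0$, the edge with $l=0$ has logit at least $-4r^2\ge-0.21$. The center is then activated with probability greater than $3/8$.

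If $a_j=1$, then $k|\sin\beta_l|\ge\frac2\pi k|\beta_l|\ge\frac67|2l+1|$. The activation probability is then at most

$$\sum_{l\in\mathbb Z}e^{-(144/49)(2l+1)^2}<\frac18 .$$

Thus $t=3/4$ separates the two cases, with $|\nu_a-t|\ge1/8$. Pinsker's inequality gives $\mathrm{kl}(\nu_a,t)\ge1/32$, and always $\mathrm{kl}(\nu_a,t)\le\ln4\le45/32$. □

**Proof of Lemma 6.** Let $a$ be uniform. If the samples came from $\mathcal Q$, the number of wrong bits would be $\mathrm{Binomial}(M,1/2)$. By symmetry and Hoeffding's inequality, the rule would succeed with probability $\beta\le\min\{1/2,e^{-M/8}\}$. The data processing inequality gives

$$mI\ge\mathrm{kl}(3/4,\beta)\ge\max\Big\{\frac18,\ \frac{3M}{32}-\ln2\Big\}\ge\frac M{80}.\qquad\square$$

## D. Omitted Proofs, Section 5

**Proof of Theorem 3, part 1.** We start with the classical Hellinger analysis (Wong & Shen, 1995), and then treat large likelihood ratios one scale at a time. Write $P_*=P_{\theta^*}$, $z_\theta=\ln(P_*/P_\theta)$ and $z=z_{\hat\theta}$. Then $\mathbb E_mz\le0$ and $\operatorname{err}(P_{\hat\theta})=\mathbb Ez$. Put

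$$\tau=3\epsilon+\frac{\ln(|\mathcal H_0|/\delta)}m,\qquad\text{where }\ln|\mathcal H_0|=O(d\ln(\ell/\epsilon)).$$

*Hellinger distance.* Let $h^2(g,g')=1-\mathbb E\sum_y\sqrt{gg'}$, with the sum taken over both labels. For a fixed predictor $g$, realizability gives

$$\mathbb E\frac{P_*+g}{2P_*}=1,\qquad\mathbb E\sqrt{g/P_*}=1-h^2(g,P_*).$$

By Markov's inequality and a union bound, with probability at least $1-2\delta$, all $g=g_{\theta'}$ with $\theta'\in\mathcal H_0$ satisfy

$$\mathbb E_m\psi\Big(\ln\frac g{P_*}\Big)\le\tau-3\epsilon,\qquad\frac12\mathbb E_m\ln\frac g{P_*}+h^2(g,P_*)\le\tau-3\epsilon .$$

Choose such a $g$ with $P_{\hat\theta}\le e^{3\epsilon}g$, as in (3). The first inequality gives $\mathbb E_m\psi(-z)\le\tau$, and hence $\mathbb E_m\ln\cosh(z/2)\le\tau$. Therefore

$$\mathbb E_m[z\mathbf 1\{z>1\}]\le9\tau .\tag{10}$$

The second inequality gives $h^2(g,P_*)\le\tau$. Also $h^2(g,P_{\hat\theta})\le1-e^{-3\epsilon/2}\le\tau$. By the triangle inequality for $h$,

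$$\mathbb E(1-e^{-z/2})^2=2h^2(P_{\hat\theta},P_*)\le8\tau .$$

Now $\mathbb Ez=\mathbb E[z+e^{-z}-1]$, and the ratio $(z+e^{-z}-1)/(1-e^{-z/2})^2$ is bounded for $z\le4$. Hence

$$\mathbb Ez\le O(\tau)+\mathbb E[z\mathbf 1\{z>4\}].\tag{11}$$

*Large neighborhoods.* On a sample with $k$ active in-neighbors, $\theta\mapsto\ln P_\theta(s)$ is $k$-Lipschitz for $\|\cdot\|$. For $y=0$ this follows from $0\le\phi'\le1$. For $y=1$ it follows from $\phi'\le\phi$ and $H/(e^H-1)\le1$. In particular $|z|\le2k\ell$.

Let $k_0=\min\{\Delta,\frac4\lambda\ln\frac1{\lambda\epsilon}\}$. On a sample with $k>k_0$, every hypothesis gives label $0$ probability at most $e^{-\lambda k}\le1/2$, so $z>4$ forces $y=0$. Given such a pair $(X,v)$, the conditional expectation of $z\mathbf 1\{z>4\}$ is at most

$$2k\ell e^{-\lambda k}\le\frac{2\ell}\lambda e^{-\lambda k/2}\le2\ell\lambda\epsilon^2\le\epsilon .$$

At a cost of $\epsilon$ in (11), we may therefore set all $z_\theta$ to zero on these samples. This preserves (10). Now $z_\theta$ is $k_0$-Lipschitz in $\theta$ and bounded by $b=2k_0\ell$.

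*The remaining tail.* Consider the levels $t_j=b2^{-j}$ with $j\ge1$ and $t_j\ge2$. By (2), there is a $t_j/(4k_0)$-net of size at most $(1+2^{j+2})^d$. Its point $\theta_j$ nearest to $\hat\theta$ satisfies

$$\{z>t_j\}\subseteq\{z_{\theta_j}>3t_j/4\}\subseteq\{z>t_j/2\}.$$

By the Chernoff bound, a fixed event $S$ has $\mathbb E\mathbf 1_S\le2\mathbb E_m\mathbf 1_S+8\ln(1/\delta')/m$ with probability at least $1-\delta'$. Apply this to the middle event for every net point, with total failure probability $\delta2^{-j}$ at level $j$. With probability at least $1-\delta$, all levels satisfy

$$\mathbb E\mathbf 1\{z>t_j\}\le2\mathbb E_m\mathbf 1\{z>t_j/2\}+O\Big(\frac{jd+\ln(1/\delta)}m\Big).$$

Multiply by $2t_j$ and sum over the levels. Using (10), we obtain

$$\mathbb E[z\mathbf 1\{z>4\}]\le16\,\mathbb E_m[z\mathbf 1\{z>1\}]+O\Big(\frac{b(d+\ln(1/\delta))}m\Big)\le O\Big(\tau+\frac{\ell\bar\Delta(d+\ln(1/\delta))}m\Big).$$

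Together with (11), this gives error $O(\epsilon)$ at the stated sample size, with probability at least $1-3\delta$. □

**Proof of Theorem 3, part 2.** We use the class $\mathcal H$ and the star conventions of Section 4. Take $M=\lfloor d/4\rfloor$ pairs of coordinates, each equal to $(-1,1)$ or $(1,-1)$ according to one bit.

Let $k$ be the largest integer with $k\sigma(1)^k\ge120\epsilon$, and put $\nu=\sigma(1)^k$. Then $k\ge20$, $k\nu\le0.04$, $k=\Theta(\Lambda)$ and $\nu=O(\epsilon/\Lambda)$.

For each pair, with unit vectors $e_1,e_2$, build three stars. The first has $k$ edges with feature $e_1$, the second has $k$ edges with feature $e_2$, and the third has one edge with feature $(e_1+e_2)/2$. Seed each star with probability $1/(3M)$.

Let $\mathcal Q$ give these stars the inactivity probabilities $\nu$, $\nu$ and $1/2$. The true probabilities are at most $\nu$ for the first two and exactly $1/2$ for the third. Hence

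$$\mathrm{KL}(\mathcal D_a\|\mathcal Q)\le\mathrm{kl}(0,\nu)\le2\nu .$$

Given the output $\hat\theta$, guess that the smaller coordinate of each pair is the one equal to $-1$. Suppose that a guess is wrong, say $\theta_1^*=-1$ and $\hat\theta_1\ge\hat\theta_2$. There are two cases.

- If $\hat\theta_1\ge-1/2$, the predicted inactivity probability of the first star is $\hat\nu\le\sigma(1/2)^k$. Then
$$\mathrm{kl}(\nu,\hat\nu)\ge\nu\ln(\nu/\hat\nu)-\nu\ge\nu(0.16k-1)\ge0.1k\nu .$$
- Otherwise both coordinates are below $-1/2$, and the prediction on the third star is off by at least $0.12$. By Pinsker's inequality, its relative entropy is at least $0.028\ge0.1k\nu$.

Each wrong bit thus contributes at least $0.1k\nu/(3M)\ge4\epsilon/M$ to the error. Lemma 6 gives $m\ge M/(160\nu)=\Omega(d\Lambda/\epsilon)$. □
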